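# Zero-Infinity GAN: Escape and Convergence from Two Norm Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimization, gradient descent almost surely avoids strict saddles, a fact usually derived from the center-stable manifold theorem. In the Zero-Infinity GAN of Lee and Kim, the avoided points can be the solutions themselves. Their main theorem says that two-timescale gradient descent ascent (GDA) escapes global solutions, while two-timescale extragradient (EG) converges to them. We give a short proof that uses neither invariant manifolds nor eigenvalue computations. First, one norm identity shows that GDA expands volume near a solution, so only a null set of trajectories can stay there. Second, a companion identity gives the linear stability of EG, with an explicit timescale threshold. This recovers the conclusions of the original proof under its own hypotheses. Lastly, we show that the EG claim is false if read as unconditional nonlinear convergence, and we prove nonlinear convergence under rank conditions that are generic for overparameterized networks.

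**Keywords:** Zero-Infinity GAN, Two-timescale extragradient, Volume expansion

## 1. Introduction

In supervised learning, instability is useful: it keeps gradient descent away from strict saddles [8]. The proof is delicate, because a saddle can repel in one direction and attract in all the others. The center-stable manifold theorem serves to separate these directions.

In generative adversarial networks (GANs), instability can instead keep a method away from the solution. Lee and Kim [9] introduced the Zero-Infinity GAN, which has a linear loss and an unconstrained discriminator. Their main theorem [9, Theorem 3] concerns global solutions at which the discriminator's last layer is zero. It states that, for large timescale separation, GDA almost surely escapes these points and EG converges to them. Their proof computes the Hessian blocks and the spectrum of the Jacobian, and then invokes [2, Theorem 4.4]. That result rests in turn on eigenvalue asymptotics, Puiseux expansions, and the center-stable manifold theorem.

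This machinery can be removed, because at these solutions GDA attracts in *no* direction. There is nothing to separate, and comparing volumes is enough. The paper is organized as follows.

- Section 4 derives two norm identities from the linearity of the loss in the discriminator's last layer.
- Section 5.1 deduces the theorem from them, and adds nonlinear convergence of EG under rank conditions.
- Section 5.2 shows that these conditions are generic, and that the unconditional nonlinear claim fails. Section 5.3 gives a short proof of the other theorem in [9].

The proof of the main theorem is contained in Appendices A and B.1.

## 2. Related works

**Escape and volume expansion.** The avoidance results in [2, 8], and recent extensions such as [12], go through center-stable manifolds or sets. We keep their routine step from local to global, which uses a countable cover and preimages of null sets. For the local step we use volume expansion. This idea is due, in zero-sum games, to Cheung and Piliouras [3, 4], who used it to prove chaos and escape for multiplicative weights and related methods. Our contribution is to observe that it applies near the solutions of the Zero-Infinity GAN and replaces the manifold argument there. We know of no earlier proof of [9, Theorem 3] other than the original one.

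**Convergence of EG.** EG is due to Korpelevich [7]. The identity we use for it is classical in bilinear games; see [1], which includes the singular case. Linear convergence through an error bound goes back to Tseng [14], and the gradient norm serves as a potential for monotone problems in [6]. In GANs, convergence to a continuum of equilibria was studied for other dynamics in [10, 13], and Du [5] studied convergence of a predictive method to a neighborhood of a solution. Our nonlinear argument verifies an error bound for the present loss and then contracts the gradient norm.

## 3. Problem settings

**Zero-Infinity GAN.** Fix data $x_1,\dots,x_n\in\mathbb R^{d}$ and latent samples $\xi_1,\dots,\xi_n$, and put $N=nd$. The generator has parameters $u=(G,\theta)$ and outputs
$$Y(u)=(y_1,\dots,y_n)\in\mathbb R^N,\qquad y_i=G\varphi_\theta(\xi_i).$$
The features are $C^2$ in $\theta$, as the Hessian analysis in [2, 9] also requires. The discriminator is $x\mapsto w^\top\sigma(Ax)$, where $\sigma(s)=1/(1+e^{-s})$, $w\in\mathbb R^r$, and $A$ has rows $a_1^\top,\dots,a_r^\top$. With $z=(u,w,A)$, the problem is
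$$\min_u\max_{w,A}\ f(z):=w^\top h(Y(u),A),\qquad h(Y,A):=\frac1n\sum_{i=1}^n[\sigma(Ax_i)-\sigma(Ay_i)].$$
Write $P=D_uY$, $M=D_Yh$, $C=D_Ah$ and $J=MP$. The saddle gradient is
$$F:=(\nabla_uf,-\nabla_wf,-\nabla_Af)=(J^\top w,\,-h,\,-C^\top w).\tag{1}$$

**Global solutions.** Following [9], a *global solution* is a stationary point at which $y_1,\dots,y_n$ is a permutation of the data. Let $\mathcal Z_*$ be the set of global solutions with $w=0$. A subscript $*$ denotes evaluation at a given $z_*\in\mathcal Z_*$. Note that
$$h(Y_*,A)=0,\quad\text{and hence}\quad C(Y_*,A)=0,\qquad\text{for every }A.\tag{2}$$

**Two-timescale methods.** For $\eta,\tau>0$, let $\Lambda=\operatorname{diag}(I/\tau,I,I)$ and $V=\eta\Lambda F$. GDA and EG iterate, respectively, the maps
$$T(z)=z-V(z),\qquad E(z)=z-V(T(z)).$$
We use the inner product $\langle v,v'\rangle=v^\top\Lambda^{-1}v'$ and its norm $\|\cdot\|$. Euclidean vector and operator norms are written $|\cdot|$. Null sets refer to Lebesgue measure.

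## 4. Two norm identities: Toward a simpler stability analysis

**Motivating example: Dirac GAN.** Take the scalar loss $f(g,w)=-wg$ of [10], and let $s=\eta^2/\tau$. A GDA step multiplies $\tau g^2+w^2$ by $1+s$. An EG step multiplies it by $1-s+s^2$. Thus GDA spirals outward, and EG spirals inward when $s<1$.

**The general case.** The same computation holds to first order at every point of $\mathcal Z_*$. Let $K=DV(z_*)$, so that $DT(z_*)=I-K$ and $DE(z_*)=I-K+K^2$.

**Lemma 1** *The map $K$ is skew-adjoint for $\langle\cdot,\cdot\rangle$. With $s=\eta^2|J_*|^2/\tau$, every vector $v$ satisfies*
$$\|(I-K)v\|^2=\|v\|^2+\|Kv\|^2,\tag{3}$$
$$\|(I-K+K^2)v\|^2=\|v\|^2-\|Kv\|^2+\|K^2v\|^2\le\|v\|^2-(1-s)\|Kv\|^2.\tag{4}$$

## 5. Escape and convergence in Zero-Infinity GAN

### 5.1. GDA escapes global solutions and EG is stable at them

**Theorem 1**

**(a)** *Let $\eta,\tau>0$. Every $z_*\in\mathcal Z_*$ with $J_*\ne0$ has a neighborhood such that, from almost every initial point, infinitely many GDA iterates lie outside it. The initial points from which GDA converges to any such solution form a null set.*

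**(b)** *Let $z_*\in\mathcal Z_*$ and $\tau>\eta^2|J_*|^2$. Then EG linearized at $z_*$ is stable and convergent: $\|DE(z_*)\|\le1$, and for every $v$, the sequence $DE(z_*)^kv$ converges geometrically to the orthogonal projection of $v$ onto $\ker DF(z_*)$.*

**(c)** *In the setting of (b), suppose that $P_*$ is surjective and $M_*$ has full rank. Then there are $L>0$ and $\rho\in(0,1)$ such that, from every $z_0$ near $z_*$, the EG iterates converge to a stationary point $z_\infty$, with*
$$\|z_k-z_\infty\|\le L\rho^k\|V(z_0)\|.\tag{5}$$
*The limit is a global solution if $r\ge N$, and it has $w=0$ if $r\le N$.*

For (a), identity (3) makes GDA expand volume near $z_*$. The set of points trapped there is bounded and is mapped into itself, so it has no volume. For (b) and (c), inequality (4) gives a contraction wherever $\|Kv\|$ is comparable to $\|v\|$.

Parts (a) and (b) are [9, Theorem 3] in the sense in which it is proved there. The condition $J_*\ne0$ is absent from the printed statement, but it is imposed in the proof [9, Appendix B.5], which requires that the eigenvalues not all vanish. Like that proof, ours makes no claim about GDA when $J_*=0$. For EG, the original proof examines only the linearization. The EG stability theorem cited in [9], namely [2, Theorem 5.6], assumes that $DF(z_*)$ is invertible, which never holds here because $A$ is free in $\mathcal Z_*$. Part (c) is therefore an addition.

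### 5.2. Nonlinear convergence needs conditions, which hold generically

The first hypothesis below is the overparameterization already used in [9, Section 6].

**Proposition 1** *Let $z_*\in\mathcal Z_*$. If the features $\varphi_{\theta_*}(\xi_i)$ are linearly independent, then $P_*$ is surjective, and $J_*\ne0$ exactly when $A_*\ne0$. If $x_i\ne\pm x_j$ for all $i\neq j$, then $M(Y_*,A)$ has full rank for almost every $A$.*

Under both hypotheses and $r\ge N$, EG with large $\tau$ thus converges locally to a global solution for almost every $A_*$. One might read [9, Theorem 3] as saying more: that EG always converges to a point of $\mathcal Z_*$ from all, or almost all, nearby initial points. That statement is false, and both width thresholds in (c) are sharp.

**Proposition 2** *Assume the hypotheses of Theorem 1(c). If $r<N$, every neighborhood of $z_*$ contains a nonempty open set from which EG converges to points that are not global solutions. If $r>N$, every neighborhood contains a nonempty open set from which EG converges to points with $w\ne0$.*

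For example, take the single data point $0\in\mathbb R^2$, a generator with output $g\in\mathbb R^2$, and $r=1$. Then $f(g,w,a)=w(\frac12-\sigma(a^\top g))$, and the solution $(0,0,e_1)$ satisfies the rank conditions. For every $t\neq0$, the point $(te_2,0,e_1)$ is fixed by EG but does not generate the data.

### 5.3. Strict non-minimax points

A stationary point is strict non-minimax whenever the Hessian of $f$ in $(w,A)$ has a positive eigenvalue [2, Definition 5]. Linearity in $w$ also gives [9, Theorem 2] directly.

**Proposition 3** *A stationary point with $w_l=0$ and $\nabla_{a_l}h_l\ne0$ for some $l$ is a strict non-minimax point.*

## 6. Conclusion

At the global solutions of the Zero-Infinity GAN with $w=0$, the different behavior of GDA and EG comes from the sign of $\|Kv\|^2$ in two identities. The positive sign expands volume and forces escape. The negative sign gives linear stability and, under rank conditions, local convergence. Convergence from distant initial points remains open.

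## Appendix A. Proof for Section 4

**Proof of Lemma 1** At any point with $w=0$, differentiating (1) gives
$$DF=\begin{bmatrix}0&J^\top&0\\-J&0&-C\\0&-C^\top&0\end{bmatrix}.\tag{6}$$
By (2), $C_*=0$. So $\Lambda^{-1}K=\eta DF(z_*)$ is skew-symmetric, which means that $K$ is skew-adjoint. Consequently $Kv$ is orthogonal to both $v$ and $K^2v$, and $\langle v,K^2v\rangle=-\|Kv\|^2$. Expanding the squares gives both identities. Finally,
$$\|Kv\|^2=\eta^2\big(|J_*^\top v_w|^2/\tau+|J_*v_u|^2\big)\le s\|v\|^2,$$
and applying this to $Kv$ gives the inequality in (4). ∎

## Appendix B. Proofs and missing details for Section 5

Beyond textbook calculus and measure theory, we use one fact: *a real analytic function on $\mathbb R^m$ that is not identically zero has a null zero set* [11].

### B.1. Proof of Theorem 1

We first record a routine fact. It would be immediate under the global Hessian bound and step size restriction of [2], but the present loss has no such bound in general.

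**Lemma 2** *Preimages of null sets under $T$ are null.*

**Proof** Fix $\theta$, so that $\det DT$ is analytic in $(G,w,A)$. Choose $a$ with $a^\top x_i\ne0$ for every nonzero $x_i$. Take $G=0$, $w=0$, and all $a_l=ta$. The only possibly nonzero blocks of $C$ are then $\frac1n\sum_i\sigma'(ta^\top x_i)x_i^\top$, which tend to zero as $t\to\infty$. By (6),
$$\langle v,DT\,v\rangle=\|v\|^2+2\eta\,v_w^\top Cv_A\ge(1-\eta|C|)\|v\|^2,$$
so $DT$ is invertible for large $t$. By [11] and Fubini's theorem, the closed set $\{\det DT=0\}$ is null. Its complement is covered by countably many open sets on which $T$ is a $C^1$ diffeomorphism, and diffeomorphisms preserve null sets. ∎

**Proof of (a)** By (3), $DT(z_*)$ shortens no vector, and it lengthens some vector because $K\ne0$. Hence $|\det DT(z_*)|>1$. By continuity and the inverse function theorem, there is a closed ball $U$ around $z_*$ on which $T$ is injective and $|\det DT|\ge\gamma>1$. The set
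$$S=\{z:\ T^k(z)\in U\text{ for all }k\ge0\}$$
is compact, and $T(S)\subseteq S$. A change of variables gives
$$\operatorname{vol}S\ \ge\ \operatorname{vol}T(S)\ \ge\ \gamma\operatorname{vol}S,$$
so $S$ is null. The initial points whose iterates eventually stay in $U$ form the set $\bigcup_kT^{-k}(S)$, which is null by Lemma 2.

The interiors of countably many such balls cover $\{z_*\in\mathcal Z_*:J_*\ne0\}$. A trajectory converging to a point of this set eventually stays in one of these balls, which proves the second claim. ∎

**Proof of (b)** Since $s<1$, (4) gives $\|DE(z_*)\|\le1$. The map $DE(z_*)=I-K+K^2$ is the identity on $\ker K=\ker DF(z_*)$. It preserves $(\ker K)^\perp$, because $K$ is skew-adjoint. On that subspace $\|Kv\|\ge c\|v\|$ for some $c>0$, so (4) makes it a strict contraction there. ∎

This completes the proof of the original result.

**Proof of (c)** We will apply (4) to $v=V(z)$. Write $\alpha\gtrsim\beta$ if $\alpha\ge c\beta$ for all $z$ near $z_*$ and a constant $c>0$.

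*Step 1: $\|KV\|\gtrsim\|V\|$.* By (1) and (6),
$$KV=-\frac{\eta^2}{\tau}\,(J_*^\top h,\ J_*J^\top w,\ 0).$$
If $r\le N$, then $J_*$ is surjective. So $J_*^\top$ is injective, and $J_*J^\top$ is close to the invertible matrix $J_*J_*^\top$. Therefore
$$\|KV\|\gtrsim|h|+|w|\gtrsim\|V\|.\tag{7}$$
If $r\ge N$, then $M_*$ is injective. Put $e=Y-Y_*$ and $q=M^\top w$. By (2), we have $h=M_*e+o(|e|)$ and $C=O(|e|)$ as $z\to z_*$. Thus
$$J_*^\top h=P_*^\top M_*^\top M_*e+o(|e|),\qquad J_*J^\top w=M_*P_*P_*^\top q+o(|q|).$$
Both leading matrices are injective. Since $F=(P^\top q,-h,-C^\top w)$, we obtain
$$\|KV\|\gtrsim|e|+|q|\gtrsim\|V\|.\tag{8}$$

*Step 2: contraction.* Since $V$ is $C^1$, we have $V(z-v)=V(z)-Kv+o(\|v\|)$ as $(z,v)\to(z_*,0)$. Applying this twice gives
$$V(T(z))=(I-K)V(z)+o(\|V(z)\|),$$
$$V(E(z))=(I-K+K^2)V(z)+o(\|V(z)\|).$$
By Lemma 1 and Step 1, there are $\rho\in(0,1)$ and $\delta>0$ such that, whenever $\|z-z_*\|<\delta$, the applicable bounds (7) and (8) hold and
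$$\|E(z)-z\|=\|V(T(z))\|\le2\|V(z)\|,\qquad\|V(E(z))\|\le\rho\|V(z)\|.$$
Let $L=2/(1-\rho)$. Every $z_0$ close enough to $z_*$ satisfies $\|z_0-z_*\|+L\|V(z_0)\|<\delta$. By induction, its iterates stay in the ball and satisfy $\|z_{k+1}-z_k\|\le2\|V(z_k)\|\le2\rho^k\|V(z_0)\|$. They therefore converge to a zero $z_\infty$ of $V$ in the ball, and summing the steps gives (5). At $z_\infty$, (7) forces $w=0$ if $r\le N$, and (8) forces $Y=Y_*$ if $r\ge N$. ∎

### B.2. Proof of Proposition 1

**Proof** Independent features make the linear map $G\mapsto Y$ surjective. So $P_*$ is surjective, and $J_*=0$ exactly when $M_*=0$. Row $l$ of $M(Y_*,A)$ is $m(a_l)$, where
$$m(a)=-\frac1n\big(\sigma'(a^\top y_1)a^\top,\dots,\sigma'(a^\top y_n)a^\top\big).$$
This vanishes only for $a=0$, which proves the first claim.

For the second, we show that the vectors $m(a)$ span $\mathbb R^N$. Let $b=(b_1,\dots,b_n)\ne0$. By avoiding finitely many hyperplanes, choose $a$ such that the numbers $|a^\top y_i|$ are distinct and $a^\top b_i\ne0$ whenever $b_i\ne0$. Consider
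$$m(ta)\,b=-\frac tn\sum_{i:\,b_i\ne0}\sigma'(ta^\top y_i)\,a^\top b_i.$$
Since $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$, the term with the smallest $|a^\top y_i|$ dominates as $t\to\infty$. So $m(ta)b\ne0$ for large $t$, and the spanning claim follows.

Some $A$ therefore gives $\min(r,N)$ independent rows. A corresponding minor is a nonzero analytic function of $A$, so it is nonzero almost everywhere. ∎

### B.3. Proof of Proposition 2

**Proof** Suppose $r<N$. Then $M_*$ is surjective, so near $Y_*$ the set $\{Y:h(Y,A_*)=0\}$ is a manifold of dimension $N-r>0$. It contains points arbitrarily close to $Y_*$ that are not among the finitely many permutations of the data. Since $P_*$ is surjective, such points are attained as $Y(u')$ with $u'$ arbitrarily close to $u_*$. Set $z'=(u',0,A_*)$.

If $r>N$, choose instead an arbitrarily small nonzero $w'\in\ker M_*^\top$, and set $z'=(u_*,w',A_*)$.

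In both cases $z'$ is stationary, by (1) and (2). By (5) with $k=0$, the limit $z_\infty$ tends to $z'$ as $z_0\to z'$. Failing to reproduce the data and having $w\ne0$ are both open conditions. The relevant one therefore holds at $z_\infty$ for every $z_0$ near $z'$. ∎

### B.4. Proof of Proposition 3

**Proof** Let $b=\nabla_{a_l}h_l$. Stationarity gives $h_l=0$. Moving $(w_l,a_l)$ from $(0,a_l)$ to $(t,a_l+tb)$ thus changes $f$ by $t^2|b|^2+o(t^2)$. Hence the Hessian in $(w,A)$ has a positive eigenvalue. ∎
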